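# Every Width-*r* Deductive Database Is a TensorLog Program on $n^{r/2+\varepsilon}$ Entities

Claude

*Autonomous unpublished manuscript*

## Abstract

TensorLog compiles probabilistic logic programs into differentiable functions, but admits only unary and binary predicates and tree-shaped clause bodies. We determine what these restrictions cost when the database may be re-encoded. Fix $\varepsilon>0$ and a Datalog theory of width $r$, where width is a form of branchwidth. We show that one recursive theory of four chain clauses reproduces its proofs and their weights exactly. A database with $n$ entities becomes one with $O(n^{r/2+\varepsilon})$ entities and as many extra facts. Among exact simulations by fixed tree-shaped theories with non-negative weights, the exponent $r/2$ is optimal for every single non-recursive clause without repeated literals or arguments. The same four clauses simulate any non-negative matrix program of size $S$ on $O(S^{1/2+\varepsilon})$ entities, where a matrix product is charged only for its operands and result. Finally, non-recursive chain theories of size $O(\log N)$ over $N$ facts can require monotone networks of size $N^{3-\varepsilon}$.

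## 1. Introduction

### 1.1 Motivation

A probabilistic logic that is to run inside a neural network must trade expressiveness against cost. TensorLog (Cohen, Yang, & Mazaitis, 2017) makes this trade syntactically: predicates have at most two arguments, and clause bodies are polytrees. Inference then consists of passing vectors indexed by entities. Its authors argue that the language is in a sense maximally expressive, since allowing arbitrary clause bodies makes inference #P-hard.

That argument does not say which functions the language can compute. Consider the upper theory of Figure 1. Its second clause contains a cycle, because two lines of evidence must reach the same pair $(X,Y)$. Numerically, it asks for the entrywise product of two derived matrices, which TensorLog does not provide. One could introduce an entity for each pair, but that squares the number of entities. TensorLog was designed to avoid this kind of grounding.

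```
trusts(X,Y) :- vouches(X,Y).
trusts(X,Y) :- trusts(X,U), trusts(U,Y), trusts(X,V), colleague(V,Y).
```
```
s(X,Y) :- e(X,Y).
s(X,Y) :- e(X,Z), s(Z,Y).
s(X,Y) :- call0(X,U), s(U,V), ret0(V,Z), s(Z,Y).
s(X,Y) :- call1(X,U), s(U,V), ret1(V,Z), s(Z,Y).
```
**Figure 1.** Above, a theory that is not polytree-limited. Below, the chain theory $\mathcal U$.

We show that the squaring is unnecessary. The lower theory $\mathcal U$ simulates the upper one on $O(n^{1+\varepsilon})$ entities, with the same parameters, answer probabilities and gradients. With a suitable number of entities, it does this for every Datalog theory.

### 1.2 Approach and Contributions

A binary predicate over $N$ entities holds $N^2$ numbers. Our approach is to make almost all of them usable as independent working storage. Entities are strings of digits, and chain clauses rearrange the entries of a matrix one digit at a time. After a suitable rearrangement, any join of two relations becomes a single matrix product. Sets without arithmetic progressions keep unwanted terms out of the entries that are read.

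This gives four main results.

1. Every fixed theory of width $r$ is simulated by $\mathcal U$ on $O(n^{r/2+\varepsilon})$ entities (Theorem 1). The exponent is optimal clause by clause, for non-recursive clauses without repeated literals or arguments (Theorem 2).
2. Up to $\varepsilon$ in the exponent, $\mathcal U$ on $N$ entities has exactly the power of non-negative matrix programs of size $N^2$ (Theorem 3). This is a converse to TensorLog's compilation of logic into matrix operations.
3. The time exponent of inference for $\mathcal U$ determines the worst-case exponent for theories of every even width (Theorem 4).
4. Non-recursive chain theories of logarithmic size can need monotone networks of nearly cubic size (Theorem 5). So for networks built from TensorLog's operations, the linear bound in Theorem 2 of Cohen et al. cannot hold jointly in the theory and the database.

These results concern expressiveness and reductions, and do not give a faster inference algorithm. Section 2 states them, Section 3 presents the compiler, and Section 4 discusses related work. The remaining proofs are in the appendix.

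## 2. Background

### 2.1 Deductive DBs and proof weights

A *database* $\mathcal{DB}$ is a finite set of ground facts. Its constants are called *entities*, and each fact $f$ has a symbolic weight $\theta_f$.

A *theory* $\mathcal T$ is a finite set of Horn clauses without constants or function symbols. Bodies are non-empty, every head variable occurs in the body, and database predicates do not occur in heads. Recursion and arbitrary arities are allowed. The *size* of a theory is its number of literals.

A *proof* is a finite tree of ground clause instances with database facts at its leaves. Define

$$W(f)=\sum_{\text{proofs of }f}\ \prod_{\text{leaves }g}\theta_g .$$

This is a formal power series, whose coefficients may be infinite. When there are finitely many proofs, it is the unnormalized score that TensorLog's message passing computes. Normalizing over the answers to a query $p(c,Y)$ gives the answer probabilities. We put no bound on recursion depth.

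We say that $(\mathcal T',\mathcal{DB}')$ *simulates* $(\mathcal T,\mathcal{DB})$ if both of the following hold:

- each weight in $\mathcal{DB}'$ is a positive constant or one of the symbols $\theta_f$;
- for each ground fact $f$ of the original pair, some ground fact $f'$ of the new pair has $W(f')=W(f)$.

### 2.2 Polytrees, chains and width

A clause over predicates of arity at most two is *polytree-limited* if the graph joining variables that share a body literal is a forest. This covers both the definition of Cohen et al. and the tree-shaped factor graphs used by their algorithm.

A *chain clause* has the form

$$p(X_0,X_k)\leftarrow p_1(X_0,X_1),\dots,p_k(X_{k-1},X_k),$$

with distinct variables. It is polytree-limited under each of these definitions.

A *plan* for a clause is a binary tree whose leaves are its body literals. At a leaf, all variables of the literal are *live*. At an internal node, a variable is live if it occurs below that node and also occurs in the head or in a literal not below that node.

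The *width* of a theory is the least $r\ge1$ such that every predicate has arity at most $r$ and every clause has a plan with at most $r$ live variables at each node. Apart from the arity condition, this is branchwidth (Robertson & Seymour, 1991), with the head counted as an edge.

Polytree-limited clauses have width at most 2: absorb the side branches from the leaves inward, then join along the path between the head variables, if there is one. The upper theory of Figure 1 also has width 2. Every clause over binary predicates with at most three variables has width at most 2.

### 2.3 Expressiveness of polytree-limited theories

Throughout, the source theory and $\varepsilon$ are fixed, and hidden constants may depend on them.

**Theorem 1.** *Let $\mathcal T$ have width $r$ and let $\varepsilon>0$. Given a database $\mathcal{DB}$ with $n\ge2$ entities, one can construct each of the following simulations of $(\mathcal T,\mathcal{DB})$ in time $O(|\mathcal{DB}|\log n+n^{r/2+\varepsilon})$:*

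*(a) a simulation by a chain theory of size $O(\log n)$, which is non-recursive if $\mathcal T$ is;*

*(b) a simulation by the fixed theory $\mathcal U$.*

*In both cases the new database has $O(n^{r/2+\varepsilon})$ entities. It consists of exactly one fact of weight $\theta_f$ for each $f\in\mathcal{DB}$, and $O(n^{r/2+\varepsilon})$ facts of weight 1. Each query $p(c,Y)$ becomes a single query with the same answers, up to renaming, and the same weights.*

The proof is in Section 3. Since the series are equal, so are probabilities and gradients wherever they are defined. The equality also specializes to every $\omega$-continuous commutative semiring (Green, Karvounarakis, & Tannen, 2007), including the Boolean and tropical ones. Possible-worlds probabilities are preserved too, because the added facts are certain and the same sets of original facts support proofs.

Call a clause *plain* if it contains a variable, its body consists of distinct database literals, and none of its literals repeats an argument. A predicate may occur several times in the body.

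**Theorem 2.**

*(a) For every plain clause of width $r$ there are databases with $O(n)$ entities on which any simulation by a theory of width at most 2 satisfies*
$$tN^2=\Omega(n^r).$$
*Here $t$ is the size of the simulating theory and $N$ is its number of entities.*

*(b) Any fixed chain theory needs $\omega(n)$ entities to simulate $h(X,Y)\leftarrow a(X,Y),b(X,Y)$ on the complete database with $n$ entities.*

By part (a), the exponent of the number of entities needed by a fixed polytree-limited theory for a plain clause is exactly half its width. By part (b), the $\varepsilon$ in Theorem 1(b) cannot be set to zero.

Theorem 1 also yields a description of the language that does not mention logic. A *matrix program* is a finite set of cells. Each cell is defined as one of the following:

- a weight symbol or a positive constant;
- the sum of a possibly empty list of cells;
- an entry of the product of two rectangular arrays of cells, where each product has a cell for every entry of its result.

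Its *size* is the number of cells plus the total length of all lists and operand arrays. Thus an $m\times m$ product costs $3m^2$. Cyclic definitions are allowed. The value of a cell is its total proof weight when the definitions are read as ground clauses, and simulation is defined as before.

**Theorem 3.** *For every $\varepsilon>0$, a matrix program of size $S$ is simulated by $\mathcal U$ on $O(S^{1/2+\varepsilon})$ entities. Conversely, a theory of width at most 2 and size $t$, over $N$ entities, is simulated by a matrix program of size $O(tN^2)$.*

### 2.4 Complexity of reasoning with polytree-limited theories

Fix an $\omega$-continuous commutative semiring and a RAM that copies weights at unit cost. *Inference* means evaluating $W(f)$ for one given fact.

**Theorem 4.** *Let $\lambda\ge2$. If inference for $\mathcal U$ takes time $O(N^\lambda)$ on databases with $N$ entities, then inference for every fixed theory of width $r$ takes time $O(n^{\lambda r/2+\varepsilon})$, for every $\varepsilon>0$. Conversely, for every even $r$ there is a theory of width $r$ for which an $O(n^{\lambda r/2})$ algorithm yields an $O(N^\lambda)$ algorithm for $\mathcal U$.*

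In the Boolean semiring, inference for $\mathcal U$ is a context-free-language (CFL) reachability problem. So an $O(N^\lambda)$ algorithm for CFL reachability gives an $O(n^{\lambda+\varepsilon})$ algorithm for every three-variable Datalog program over binary predicates.

A *monotone network* is an arithmetic circuit with binary additions and multiplications, whose inputs are fact weights and non-negative constants. Before normalization, TensorLog's operations are all of this kind.

**Theorem 5.** *For every $\varepsilon>0$ there are arbitrarily large $N$, databases with $N$ facts, and non-recursive chain theories of size $O(\log N)$, such that every monotone network computing the weight of a certain single fact has $\Omega(N^{3-\varepsilon})$ gates. For any non-recursive polytree-limited theory of size $t$ over $N$ facts, $O(tN^3)$ gates suffice.*

For a fixed non-recursive theory with tree-shaped factor graphs, TensorLog's algorithm is linear in the database. However, it evaluates a called predicate again for each incoming message, so its cost can grow exponentially with the theory. Theorem 5 shows that no reorganization of its monotone operations achieves cost $\mathrm{poly}(t)\cdot N$.

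## 3. Compiling arbitrary theories into chain theories

### 3.1 Numeric encoding of databases and clauses

*Normal form.* For each internal non-root node of a plan, introduce a predicate on its live variables. Each original clause becomes a tree of clauses with at most two body literals. A variable is passed between all the new clauses that use it, so proofs correspond one to one.

Next, replace each clause $H\leftarrow B_1,B_2$ by

$$p(\mathbf A,\mathbf C,\mathbf D)\leftarrow B_1,\qquad p'(\mathbf C,\mathbf B,\mathbf D)\leftarrow B_2,\qquad H\leftarrow h(\mathbf A,\mathbf B,\mathbf D),$$

$$h(\mathbf A,\mathbf B,\mathbf D)\leftarrow p(\mathbf A,\mathbf C,\mathbf D),\ p'(\mathbf C,\mathbf B,\mathbf D), \tag{1}$$

where $p,p',h$ are fresh. The tuple $\mathbf D$ lists the variables common to $H,B_1,B_2$. The tuples $\mathbf A$, $\mathbf B$ and $\mathbf C$ list the variables that occur in exactly $\{H,B_1\}$, $\{H,B_2\}$ and $\{B_1,B_2\}$, respectively.

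Proofs again correspond one to one, arities stay at most $r$, and the size grows by a constant factor. So we may assume that every clause has one body literal or is a *join* of the form (1).

*Digits.* Put $\delta=\varepsilon/2$ and let $q$ be a large constant perfect square. Write the entities as strings in $[q]^L$, where $L=\lceil\log_q n\rceil$. Unused strings occur in no provable fact. The weights of a predicate of arity $k$ form a vector indexed by $([q]^L)^k$, which we identify with $([q]^k)^L$.

A clause defines a linear or bilinear map on these vectors by summing over substitutions. A substitution into $[q]^L$ is an $L$-tuple of substitutions into $[q]$. Hence, if $F$ is the map of a clause over the domain $[q]$, its map over $[q]^L$ is the Kronecker power $F^{\otimes L}$. For a clause with one body literal, $F$ is a 0/1 matrix.

*Matrices.* Let $\Delta$ be an alphabet of size $\lfloor q^{r/2+\delta}\rfloor$. The new entities are the strings in $\Delta^L$, and

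$$|\Delta|^L\le(qn)^{r/2+\delta}.$$

For each $k\le r$, fix an injection $[q]^k\to\Delta^2$, and let $J_k$ be its 0/1 matrix. Then $J_k^{\top}J_k=I$. We encode the weight vector $P$ of a $k$-ary predicate as

$$\widehat P=J_k^{\otimes L}P .$$

This vector is indexed by $(\Delta^2)^L$, so it is also a matrix with rows and columns indexed by $\Delta^L$. When $r\ge2$, we take $[q]\subseteq\Delta$ and use the inclusion for $k=2$. Binary facts then keep their arguments.

### 3.2 Compiling one-clause theories

The first step is to apply Kronecker powers to a matrix. We do this one digit at a time, as in Yates's (1937) algorithm.

For $i\le L$ and $a,b\in\Delta$, introduce a database predicate $d_{i,a,b}$. It holds of $(x,y)$, with weight 1, when $x_i=a$, $y_i=b$, and $x$ and $y$ agree elsewhere. These *digit predicates* contain $L|\Delta|^{L+1}$ facts in total.

**Lemma 1.** *Let $\Phi$ be a 0/1 matrix with rows and columns indexed by $\Delta^2$. Given a binary predicate with weight matrix $M$, at most $L|\Delta|^4$ non-recursive chain clauses define a predicate with weight matrix $\Phi^{\otimes L}(M)$.*

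*Proof.* Call the given predicate $p_0$. For each $i\le L$ and each entry $\Phi[(a,b),(a',b')]=1$, add

$$p_i(X,Y)\leftarrow d_{i,a,a'}(X,U),\ p_{i-1}(U,V),\ d_{i,b',b}(V,Y).$$

Write $x[i{:=}a]$ for $x$ with its $i$-th digit replaced by $a$. The weight matrices satisfy

$$M_i[x,y]=\sum_{a',b'}\Phi[(x_i,y_i),(a',b')]\;M_{i-1}\bigl[x[i{:=}a'],\,y[i{:=}b']\bigr].$$

Thus step $i$ applies $\Phi$ to the $i$-th tensor factor, and $M_L=\Phi^{\otimes L}(M)$. ∎

The second step is to express a join over $[q]$ as one matrix product. A join is a batch of products, one for each value of $\mathbf D$, and these must be packed together without interfering.

We use Behrend's (1946) theorem: for each $m$ there are $m$ positive integers, all at most $m\,2^{O(\sqrt{\log m})}$, among which $t+t'=2t''$ implies $t=t'=t''$. The next lemma is a rectangular form of the construction of Ruzsa and Szemerédi (1978).

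**Lemma 2.** *Fix non-negative integers $x,y,z,d$ with $d\le\min(x+y,x+z,y+z)$. As $u\to\infty$, there are maps $\xi,\eta,\zeta$ from $[u]^d$ into sets of sizes at most $u^{x+o(1)},u^{y+o(1)},u^{z+o(1)}$, respectively, such that*

$$\xi(i)=\xi(k),\quad \zeta(i)=\zeta(j),\quad \eta(j)=\eta(k)\quad\Longrightarrow\quad i=j=k. \tag{2}$$

*Proof.* Property (2) is symmetric in the three maps, so assume $x\le y\le z$. By restricting the domain, it suffices to treat $d=x+y$.

Identify the domain with triples $(s,t,w)$. Here $s\in[u^x]$, the number $t$ ranges over a Behrend set of size $u^x$, and $w\in[u^{y-x}]$. Put

$$\xi=s,\qquad \zeta=(s+t,\,w),\qquad \eta=(s+2t,\,w).$$

The first range has size $u^x$, and the other two have size at most $u^{y+o(1)}$.

Let $i=(s,t,w)$, $j=(s',t',w')$ and $k=(s'',t'',w'')$ satisfy the left side of (2). Then $w=w'=w''$ and $s=s''$. Moreover,

$$s+t+t'=s'+2t'=s+2t''.$$

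Hence $t=t'=t''$, and then $s=s'$. ∎

Taking two of $i,j,k$ equal in (2) shows that any two of the three maps determine the index.

**Lemma 3.** *Let $F$ be the bilinear map over $[q]$ of a join whose predicates have arity at most $r$. If $q$ is large enough, there are linear maps $\alpha,\beta,\gamma$ with 0/1 coefficients such that*

$$F(P,Q)=\gamma\bigl(\alpha(P)\cdot\beta(Q)\bigr), \tag{3}$$

*where the dot is the product of $\Delta\times\Delta$ matrices.*

*Proof.* Let $u=\sqrt q$, and split each digit into two coordinates in $[u]$. Let $a,b,c,d$ be the numbers of coordinates in $\mathbf A,\mathbf B,\mathbf C,\mathbf D$. The arity bounds give

$$a+b+d\le2r,\qquad a+c+d\le2r,\qquad b+c+d\le2r. \tag{4}$$

At most one of $a,b,c$ exceeds $r$. If one does, move its excess coordinates into $\mathbf D$ as follows.

- If they come from $\mathbf A$, copy $Q$ along these coordinates.
- If they come from $\mathbf B$, copy $P$ along these coordinates.
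- If they come from $\mathbf C$, keep them as output indices and sum over them at the end.

The two sums in (4) that contain the reduced number are unchanged. That number is still the largest of $a,b,c$, so the third sum is no larger than those two. We may therefore assume (4) together with $a,b,c\le r$.

Apply Lemma 2 with $x=r-a$, $y=r-b$ and $z=r-c$. Its hypothesis is exactly (4). The pairs $(A,\xi(i))$, the pairs $(C,\zeta(i))$ and the pairs $(B,\eta(i))$ each range over at most $u^{r+o(1)}=q^{r/2+o(1)}$ values. For large $q$, each of these three sets embeds in $\Delta$.

Define the maps as follows.

- $\alpha$ places $P[A,C,i]$ in row $(A,\xi(i))$ and column $(C,\zeta(i))$.
- $\beta$ places $Q[C,B,j]$ in row $(C,\zeta(j))$ and column $(B,\eta(j))$.
- $\gamma$ reads output $[A,B,k]$ from row $(A,\xi(k))$ and column $(B,\eta(k))$.

All other entries of $\alpha(P)$ and $\beta(Q)$ are zero.

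The entry read by $\gamma$ is the sum of $P[A,C,i]\,Q[C,B,j]$ over all $C$ and all $i,j$ satisfying the left side of (2). It therefore equals

$$\sum_C P[A,C,k]\,Q[C,B,k],$$

which is the join. Finally, absorb the copying and summing into $\alpha,\beta,\gamma$. Distinct indices occupy distinct matrix positions, so the coefficients remain 0 or 1. ∎

Matrix multiplication over $\Delta^L$ is the $L$-th Kronecker power of matrix multiplication over $\Delta$. Checking on basis vectors, we obtain from (3) that

$$\widehat{F^{\otimes L}(P,Q)}=(J\gamma)^{\otimes L}\Bigl((\alpha J^{\top})^{\otimes L}(\widehat P)\cdot(\beta J^{\top})^{\otimes L}(\widehat Q)\Bigr), \tag{5}$$

where each $J$ has the appropriate arity. This is an identity between arrays of non-negative integer coefficients, so it holds for polynomial weights.

The matrices $J\gamma$, $\alpha J^{\top}$ and $\beta J^{\top}$ are 0/1 matrices indexed by $\Delta^2$. Hence (5) is computed by three uses of Lemma 1 and one chain clause with two body literals. A clause with one body literal needs a single use of Lemma 1, with $\Phi=JFJ^{\top}$. In both cases we obtain a non-recursive *gadget* of size $O(L)$ that applies the clause to encoded weights.

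### 3.3 Multi-clause programs

Choose $q$ large enough for all joins of $\mathcal T$. For each predicate $p$, introduce a binary predicate $\hat p$. Place each database fact at its encoded position with its own weight, and add the digit predicates.

For each clause with head predicate $p$, add its gadget, using fresh internal predicates. The gadget reads the hatted body predicates. Add one more chain clause that copies its output to $\hat p$. The resulting theory $\mathcal T'$ has size $O(\log n)$, and it is non-recursive if $\mathcal T$ is.

Let $W_m(p)$ be the vector of weights of proofs with at most $m$ theory-predicate nodes on every branch. For a database predicate, this is its vector of fact weights. For a theory predicate, $W_0(p)=0$, and $W_{m+1}(p)$ is the sum of the maps of its clauses applied to $W_m$.

Define $W'_m(\hat p)$ in the same way for $\mathcal T'$, counting only hatted theory predicates. These matrices satisfy the same recurrence with gadgets in place of clause maps. By Section 3.2 and induction on $m$,

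$$W'_m(\hat p)=\widehat{W_m(p)} .$$

Every proof is counted for all large $m$. Taking coefficientwise suprema therefore shows that the full series agree.

There are $O(n^{r/2+\delta})$ entities and $O(n^{r/2+\delta}\log n)$ auxiliary facts. Encoding one database fact takes $O(\log n)$ steps. Binary facts keep their arguments, so $p(c,Y)$ becomes $\hat p(c,Y)$. This proves Theorem 1(a). ∎

### 3.4 Reduction to a single theory

It remains to move $\mathcal T'$ into the database. We use the standard encoding of calls and returns by brackets, and check that it preserves multiplicities.

Read `call0`/`ret0` and `call1`/`ret1` as two kinds of brackets. Call a word *good* if it is well bracketed, ends in `e`, and has an `e` immediately before every closing bracket.

A good word has exactly one of three forms: `e`; `e` followed by a good word; or $\mathtt{call}_b\,w\,\mathtt{ret}_b\,w'$ with $w,w'$ good and uniquely determined. Conversely, all words of these forms are good. So proofs of $s(x,y)$ in $\mathcal U$ correspond one to one with walks from $x$ to $y$ that have good labels.

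*The control graph.* For every predicate $p$ of $\mathcal T'$, create nodes $\mathrm{in}_p$ and $\mathrm{out}_p$. A *call site* for $p$ from $v$ to $v'$ has a binary code $c_1\cdots c_\ell$. It consists of two paths with fresh interior nodes:

- a path from $v$ to $\mathrm{in}_p$ labelled $\mathtt{call}_{c_1}\cdots\mathtt{call}_{c_\ell}$;
- a path from $\mathrm{out}_p$ to $v'$ labelled $\mathtt{ret}_{c_\ell}\,\mathtt e\cdots\mathtt{ret}_{c_1}\,\mathtt e$.

All sites have distinct codes of one common length $\ell\ge1$, which is logarithmic in the number of sites.

For each clause with head $p$ and body predicates $p_1,\dots,p_k$, create nodes $v_0,\dots,v_k$. Add `e`-edges $\mathrm{in}_p\to v_0$ and $v_k\to\mathrm{out}_p$, and a site for $p_j$ from $v_{j-1}$ to $v_j$ for each $j$. Also give every predicate $p$ a site between fresh nodes $\mathrm{start}_p$ and $\mathrm{end}_p$.

*The database.* Its entities are pairs $(v,x)$, where $v$ is a control node and $x\in\Delta^L$. Each control edge gives, for every $x$, a fact of weight 1 that leaves $x$ unchanged. Each fact $p(x,y)$ of the database for $\mathcal T'$ gives one fact $\mathtt e((\mathrm{in}_p,x),(\mathrm{out}_p,y))$ of the same weight.

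A *segment* is a well-bracketed walk from an in-node to a node with an outgoing closing bracket.

**Lemma 4.** *Every segment from $(\mathrm{in}_p,x)$ ends at some $(\mathrm{out}_p,y)$ and has a good label. The segments with these endpoints are in weight-preserving bijection with the proofs of $p(x,y)$.*

*Proof.* We use induction on the length of the segment. All edges leaving an out-node are closing brackets, so a segment must stop when it reaches such a node with no bracket open. This settles the case of a database predicate.

For a theory predicate, the first edge selects a clause. The walk must then follow the call path to $\mathrm{in}_{p_1}$. The part from there up to the bracket that closes the last call is a shorter segment. By induction it ends at $\mathrm{out}_{p_1}$ and represents a proof of the first body literal.

The $\ell$ open brackets now force the return path with the same code. The node after its last closing bracket has only an outgoing `e`-edge, so the walk continues to $v_1$. Repeating this argument for the other literals takes the walk to $v_k$ and then to $\mathrm{out}_p$, where it stops.

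The segment thus determines a clause instance and proofs of its body literals, and its label is good. Conversely, those data determine exactly one segment, and that segment has the same weight. ∎

By the same argument, a good walk from $(\mathrm{start}_p,x)$ consists of a call path, a segment, and the entire return path to some $(\mathrm{end}_p,y)$. The query $s((\mathrm{start}_p,x),Y)$ therefore has exactly the answers and weights of $p(x,Y)$.

The control graph has size polylogarithmic in $n$, and this factor is absorbed by $n^{\varepsilon-\delta}$. Each original weighted fact still occurs once. This proves Theorem 1(b). ∎

## 4. Related Work

### 4.1 Chain programs and CFL reachability

Chain programs correspond to CFL reachability (Yannakakis, 1990) and can be P-complete (Ullman & Van Gelder, 1988). Polynomial reductions from Boolean Datalog are therefore classical. A reduction that creates a node for each ground fact uses up to $n^r$ nodes, whereas Theorem 1 uses $n^{r/2+\varepsilon}$ and preserves all weights. The passage to two kinds of brackets in Section 3.4 is standard; see Chistikov, Majumdar, and Schepper (2022).

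Efficient reductions were known for particular problems. Melski and Reps (2000) treat a class of set constraints. Koutris and Deep (2023) reduce $3k$-clique detection to Dyck reachability on $O(n^{k+1}\log n)$ edges. Their reduction builds on Abboud, Backurs, and Vassilevska Williams (2018), and they credit an earlier one to Schepper. Theorem 5 uses the same three-way split of a clique, which goes back to Nešetřil and Poljak (1985).

The closest recent work is by Balasubramanian and Majumdar (2026). They prove that, for every $\varepsilon>0$, deterministic multitape Turing machines cannot decide pushdown reachability in time $O(N^{2-\varepsilon})$. That result already shows that pushdown systems carry nearly quadratic computational power, and its proof may share ingredients with Section 3. Our results concern exact weighted simulation of arbitrary theories. We claim no new time lower bound for unrestricted algorithms.

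### 4.2 Tensors and width

That one matrix product contains almost as many independent scalar products as it has entries is due to Strassen (1987). Lemma 3 is a subtraction-free version of this principle for joins, obtained from the Behrend and Ruzsa–Szemerédi constructions. Our compiler combines it with Lemma 1, which lets chain clauses perform the required rearrangements themselves.

Dorn (2006) and Austrin, Kaski, and Kubjas (2019) connect branchwidth with evaluation by matrix products.

### 4.3 Monotone lower bounds

Exchanging subproofs is a standard method for monotone circuits (Jerrum & Snir, 1982). Komarath, Pandey, and Rahul (2022) use it to characterize the monotone complexity of homomorphism polynomials by treewidth. Theorem 2(a) adapts the method to count ground facts rather than gates, which leads to branchwidth.

## 5. Concluding Remarks

If the database may be re-encoded, TensorLog's syntactic restrictions exclude no weighted Datalog theory. Their cost is a number of entities. Up to $\varepsilon$ in the exponent, that number is the square root of the size of the smallest equivalent matrix program. Theories of width 2, including many with cycles, need only $n^{1+\varepsilon}$ entities. For the same reason, a polytree shape in each clause does not by itself guarantee a small monotone network.

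Two questions remain. Our lower bounds assume non-negative weights and exact simulation, and we do not know how far subtraction or approximation can reduce the number of entities. Also, the exact exponent is determined only for plain clauses. A theory with several clauses may have an equivalent formulation of smaller width.

## Appendix A. Proofs

### Proof of Theorem 2

**(a)** Let the clause be $H\leftarrow B_1,\dots,B_k$, with variable set $V$. The entities are $V\times[n]$. For $a\in[n]^V$, let $B_i[a]$ and $H[a]$ be the facts obtained by replacing each variable $X$ by $(X,a_X)$. The database consists of all facts $B_i[a]$. Since the literals are distinct, these facts fall into $k$ disjoint classes, one for each $i$. Put

$$m_a=\prod_i\theta_{B_i[a]}.$$

*Claim.* A monomial of $W(H[a])$ with exactly one fact from each class equals $m_{a''}$ for some $a''$ that agrees with $a$ on the head variables.

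To see this, take a substitution $\sigma$ producing the monomial, and let $\pi(X)$ be the first component of $\sigma(X)$. Then $\pi$ permutes the body literals. It is therefore onto $V$, hence bijective, and it fixes the head variables. Define $a''_{\pi(X)}$ to be the second component of $\sigma(X)$. This proves the claim.

Put the simulating theory into the normal form of Section 3.1. It then has $O(tN^2)$ ground facts, and its proofs have at most two children per node. For each $a$, choose a proof, with monomial $m_a$, of the fact that simulates $H[a]$.

The $k$ leaves with symbolic weights, together with their lowest common ancestors, form a plan for the clause. Some node of this plan has at least $r$ live variables. Charge $a$ to the pair $(g,I)$, where $g$ is the ground fact at that node and $I$ is the set of literals below it.

Suppose $a$ and $a'$ are charged to the same pair. If the node is a leaf, the weight of $g$ determines the values of all its live variables. Otherwise, replace the subproof of $g$ in the proof for $a$ by the one for $a'$. All constants are positive, so $W(H[a])$ contains the monomial

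$$\prod_{i\in I}\theta_{B_i[a']}\ \prod_{i\notin I}\theta_{B_i[a]} .$$

By the claim, this equals some $m_{a''}$. The assignment $a''$ agrees with $a'$ on the variables of literals in $I$. It agrees with $a$ on the head variables and on the variables of literals outside $I$. Thus $a$ and $a'$ agree on every live variable.

Each pair is therefore charged at most $n^{|V|-r}$ times. There are $n^{|V|}$ assignments and $O(2^ktN^2)$ pairs, so $tN^2=\Omega(n^r)$.

**(b)** We use the theorem of Ruzsa and Szemerédi (1978): a graph on $m$ vertices in which every edge lies in exactly one triangle has $o(m^2)$ edges.

Split the chain clauses so that each has at most two body literals. For $i\in[n]^2$, write $a_i,b_i$ for the two weight symbols at position $i$. Choose a proof of the simulating fact with monomial $a_ib_i$. The lowest common ancestor of its two symbolic leaves is a clause instance

$$p(x_i,y_i)\leftarrow p_1(x_i,z_i),\ p_2(z_i,y_i).$$

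Keep $\Omega(n^2)$ indices that use the same clause and have $a_i$ on the same side, say the left. Take three copies of the $N$ entities, and draw the triangle $x_i,z_i,y_i$ for each kept index.

Suppose the $p_1$-edge of $i$, the $p_2$-edge of $j$ and the $p$-edge of $k$ form a triangle. Insert the two corresponding subproofs into the proof for $k$. The resulting proof has monomial $a_ib_j$, which must equal $a_kb_k$. Hence $i=j=k$.

It follows that the drawn triangles are edge-disjoint and that there are no others. Thus $n^2=o(N^2)$. ∎

### Proof of Theorem 3

For the converse statement, put the theory into normal form and use a cell for each ground fact. A clause with one body literal contributes lists of total length at most $N^2$. A join contributes one matrix product for each value of $\mathbf D$, with total size at most $3N^2$. The whole program has size $O(tN^2)$.

For the first statement, fix an integer $k\ge2/\varepsilon$. Put $n=\lceil S^{1/k}\rceil$ and $m=k+2$. We may assume $S$ is large. We express the matrix program, over $n$ entities, by a theory of width at most $m+1$ that depends only on $k$.

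*Wires.* Give every operand entry a fresh cell that copies the cell it names. Sums and copies now form a directed multigraph of wires. Insert binary trees of fresh cells so that all in-degrees and out-degrees are at most two, with each old wire becoming exactly one path. There are still $O(S)$ cells. By König's edge-colouring theorem, the wires split into two partial injections.

*Products.* Pad each dimension of each product up to a power of $n$, using cells that have no proofs. Each array grows by a factor of at most $n^2$. Consider the products of padded shape $n^a\times n^c$ by $n^c\times n^b$, and put

$$\mu=\max(a+b,\,a+c,\,b+c).$$

There are at most $n^2S/n^\mu\le n^{m-\mu}$ of them. Index them by a tuple $\mathbf D\in[n]^{m-\mu}$. One join of the form (1), with arities at most $m$, computes them all. The number of possible shapes depends only on $k$.

Input cells become facts of an $m$-ary database predicate. All remaining cells become facts of an $m$-ary theory predicate.

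*Routing.* Split each partial injection according to its source and target predicates. Pad shorter addresses with a fixed entity. Each piece then extends to a permutation of $[n]^m$.

We use the rearrangeability theorem for switching networks (Beneš, 1965): every permutation of $[n]^m$ is a product of $2m-1$ permutations that each change only one coordinate, in the order $1,2,\dots,m,\dots,2,1$.

Store the $j$-th factor as a relation $\mathit{switch}_j(\mathbf X,Y)$, where $Y$ is the new value of the changing coordinate. Store the padded source addresses of the piece as a relation $\mathit{use}(\mathbf X)$. All these facts have weight 1. Add the clauses

$$w_0(\mathbf X)\leftarrow \mathit{source}(\mathbf X'),\ \mathit{use}(\mathbf X),$$
$$w_j(\mathbf X[i_j{:=}Y])\leftarrow w_{j-1}(\mathbf X),\ \mathit{switch}_j(\mathbf X,Y),$$
$$\mathit{target}(\mathbf X'')\leftarrow w_{2m-1}(\mathbf X).$$

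Here $i_j$ is the coordinate changed at step $j$, and $\mathbf X',\mathbf X''$ are the prefixes of $\mathbf X$ of the appropriate lengths. Each wire corresponds to exactly one sequence of instances of these clauses, so proof weights are preserved.

The theory has width at most $m+1=k+3$. Apply Theorem 1(b) with $\varepsilon=1/2$, and substitute the actual weights for the symbols. The number of entities is

$$O(n^{(k+4)/2})=O(S^{1/2+2/k})=O(S^{1/2+\varepsilon}).\qquad∎$$

### Proof of Theorem 4

Apply Theorem 1(b) with $\varepsilon/\lambda$ in place of $\varepsilon$, and run the algorithm for $\mathcal U$. This takes time $O(n^{\lambda r/2+\varepsilon})$. The construction fits within that bound because $|\mathcal{DB}|=O(n^r)$ and $\lambda\ge2$.

For the converse, replace each variable of $\mathcal U$ by a tuple of $r/2$ variables. Joining from left to right shows that the resulting theory has width $r$. A database for $\mathcal U$ on $N$ entities becomes a database for this theory on $n=\lceil N^{2/r}\rceil$ entities, with the same proofs. Finally, $n^{\lambda r/2}=O(N^\lambda)$. ∎

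### Proof of Theorem 5

Call a set of monomials *separated* if, for any two members $m,m'$, the only members dividing $mm'$ are $m$ and $m'$. Schnorr (1976) proved that a polynomial whose $M$ monomials form a separated set needs at least $M-1$ additions in any monotone network.

Consider the clause with a nullary head $h$ and body literals $e_{ij}(X_i,X_j)$ for $1\le i<j\le6$. Divide the variables into three pairs $A,B,C$. Divide the literals into three groups, lying within $A\cup B$, $B\cup C$ and $A\cup C$, respectively. Join each group, then join the first two results, and then the third. At most four variables are ever live, so the width is at most 4.

Use the database from the proof of Theorem 2(a). It has $O(n)$ entities and $\Theta(n^2)$ facts, and

$$W(h)=\sum_{a\in[n]^6}m_a .$$

These monomials are separated. Indeed, suppose $a''$ differs from both $a$ and $a'$. Choose two variables that include a position where it differs from $a$ and a position where it differs from $a'$. The corresponding factor of $m_{a''}$ occurs in neither $m_a$ nor $m_{a'}$. Hence $W(h)$ needs at least $n^6-1$ additions.

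For any $\delta>0$, Theorem 1(a) gives a non-recursive chain theory of size $O(\log n)$ in which one fact has weight $W(h)$. Its database has $N$ facts, where $n^2\le N=O(n^{2+\delta})$. The theory thus has size $O(\log N)$, and every monotone network for that fact has $\Omega(N^{6/(2+\delta)})$ gates. Taking $\delta$ small gives the lower bound.

For the upper bound, a database of $N$ unary and binary facts has at most $2N$ entities. The normal form of a polytree-limited theory has $O(t)$ clauses and arities at most two, so each clause has at most three variables. Evaluating all ground instances, in a topological order of the predicates, uses $O(tN^3)$ gates. ∎

## References

Abboud, A., Backurs, A., & Vassilevska Williams, V. (2018). If the current clique algorithms are optimal, so is Valiant's parser. *SIAM Journal on Computing, 47*(6).

Austrin, P., Kaski, P., & Kubjas, K. (2019). Tensor network complexity of multilinear maps. In *ITCS*.

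Balasubramanian, A. R., & Majumdar, R. (2026). Pushdown reachability requires $N^2$ time on multitape Turing machines. arXiv:2611.27814.

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences, 32*(12).

Beneš, V. E. (1965). *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press.

Chistikov, D., Majumdar, R., & Schepper, P. (2022). Subcubic certificates for CFL reachability. In *POPL*. arXiv:2102.13095.

Cohen, W. W., Yang, F., & Mazaitis, K. R. (2017). TensorLog: Deep learning meets probabilistic DBs. arXiv:1707.05390.

Dorn, F. (2006). Dynamic programming and fast matrix multiplication. In *ESA*.

Green, T. J., Karvounarakis, G., & Tannen, V. (2007). Provenance semirings. In *PODS*.

Jerrum, M., & Snir, M. (1982). Some exact complexity results for straight-line computations over semirings. *Journal of the ACM, 29*(3).

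Komarath, B., Pandey, A., & Rahul, C. S. (2022). Monotone arithmetic complexity of graph homomorphism polynomials. In *ICALP*.

Koutris, P., & Deep, S. (2023). The fine-grained complexity of CFL reachability. In *POPL*. Corrected version: arXiv:2308.09284.

Melski, D., & Reps, T. (2000). Interconvertibility of a class of set constraints and context-free-language reachability. *Theoretical Computer Science, 248*.

Nešetřil, J., & Poljak, S. (1985). On the complexity of the subgraph problem. *Commentationes Mathematicae Universitatis Carolinae, 26*(2).

Robertson, N., & Seymour, P. D. (1991). Graph minors X: Obstructions to tree-decomposition. *Journal of Combinatorial Theory, Series B, 52*(2).

Ruzsa, I. Z., & Szemerédi, E. (1978). Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai, 18*.

Schnorr, C. P. (1976). A lower bound on the number of additions in monotone computations. *Theoretical Computer Science, 2*(3).

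Strassen, V. (1987). Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik, 375/376*.

Ullman, J. D., & Van Gelder, A. (1988). Parallel complexity of logical query programs. *Algorithmica, 3*.

Yannakakis, M. (1990). Graph-theoretic methods in database theory. In *PODS*.

Yates, F. (1937). *The Design and Analysis of Factorial Experiments*. Imperial Bureau of Soil Science.
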